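# INTEGRATED SQUARE OF A DENSITY: ASYMPTOTIC NORMALITY BY DELETING TWO OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Delatte (2025), the joint asymptotic normality of the linear and quadratic terms of the Giné–Nickl estimator of $\int f_0^2$. The proof covers every bounded density, every bounded symmetric integrable kernel with integral one, and every bandwidth sequence with $h_n\to0$ and $n^2h_n\to\infty$. It deletes two observations from the sample and expands a characteristic function to first order. It uses no martingale, no fourth moment and no earlier central limit theorem. Limits centered at the true value follow under Sobolev smoothness and bandwidth conditions that make the bias negligible.

## 1 Introduction

### 1.1 Problem and overview of the proof

The integral $\theta_0=\int f_0^2$ of a squared density is a standard test case of semi-parametric theory. Bickel and Ritov (1988) found the best rates at which it can be estimated, and Laurent (1996) and Giné and Nickl (2008) attained them with a series estimator and a kernel estimator. The rate is parametric for Sobolev smoothness $s>1/4$ and slower for $s<1/4$. Delatte (2025) shows that the kernel estimator, centered at its mean, has a normal limit on both sides of this threshold. His main theorem, Proposition 2.1, is a joint limit for the two terms of the Hoeffding decomposition. To prove it, he bounds mixed moments of the kernel and checks eight conditions drawn from de Jong (1987) and Eubank and Wang (1999).

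Several other routes lead to results of this kind. The closest is that of Jammalamadaka and Janson (1986), who derive normality of a U-statistic from bounds on the supremum and the row integrals of its kernel. Their proof treats moments of all orders by means of multigraphs. Källberg and Seleznjev (2012) apply that work to $\int f_0^2$ with an indicator kernel, and obtain normal and studentized limits at low smoothness. Martingale proofs, following Hall (1984), combine a martingale central limit theorem with a fourth-order computation showing that a conditional variance concentrates. Quantities of the same order enter the proofs by Stein's method in Döbler and Peccati (2019) and Liu (2026). Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) condition on a binning of the sample and use a moment inequality for U-statistics. They cover convolution kernels when $n^{-2}\ll h_n\ll n^{-1}$ and the density is bounded above and away from zero on $[0,1]$.

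Our contribution is a proof that needs none of these steps. We differentiate the characteristic function along the quadratic term only, and then separate the summands that involve $X_1$ or $X_2$. By degeneracy, the leading term of the resulting expansion can be computed exactly, so there is no conditional variance to control. The remainder is bounded in one line. The linear term needs no cross-moment estimate.

The normality criterion that we prove in this way, Lemma 2.3, is essentially that of Jammalamadaka and Janson (1986), and we claim only the proof. Its general tools are also classical. Differential equations for characteristic functions were used in this manner by Tikhomirov (1980), after Stein (1972). Removing the summands that share an index with a given one is the local form of Stein's method, as in Barbour and Eagleson (1985) and Barbour, Karoński, and Ruciński (1989). We have not found the present argument in the literature.

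The remainder of the Introduction fixes the hypotheses and the decomposition. Section 2 contains the whole proof of the main theorem and states its corollaries. In two of the corollaries, the first part is false for large $s$ as printed in Delatte (2025), and we restrict it accordingly (Remark 2.3). Section 3 treats studentization. The Supplementary Material holds the remaining proofs, none of which is needed for the main theorem. Propositions and corollaries carry the numbers of their counterparts in Delatte (2025). We do not revisit his results on the plug-in variance and the bootstrap.

### 1.2 Estimator and hypotheses

The observations $X_1,\dots,X_n$, $n\ge3$, are i.i.d. with Lebesgue density $f_0$ on $\mathbb R$. Throughout, the bandwidth $h=h_n>0$ tends to zero and $N=\binom n2$. The estimator is

$$U_n=\frac1N\sum_{j<m}k_n(X_j,X_m),\qquad k_n(x,y)=\frac1hK\Big(\frac{x-y}h\Big).$$

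The hypotheses are those of Giné and Nickl (2008) and Delatte (2025). We write $F$ for the Fourier transform.

**Assumption K.** *(1) $K$ is even and bounded. (2) $K$ is integrable and $\int K=1$. (3) $\int|uK(u)|\,du<\infty$.*

**Assumption D(s).** *(1) $f_0$ is bounded. (2) $\int|Ff_0(\xi)|^2(1+\xi^2)^s\,d\xi<\infty$, where $s>0$.*

Conditions K(1), K(2) and the boundedness of $f_0$ are in force everywhere. The other two conditions serve only to bound the bias, and we say when they are needed.

### 1.3 The Hoeffding decomposition

Call a bounded measurable function $a$ *centered* if $\mathbb E[a(X_1)]=0$. Call a bounded measurable symmetric function $b$ *degenerate* if $\mathbb E[b(x,X_1)]=0$ for every $x$. Both are real-valued.

**Lemma 1.1.** *If $a$ is centered and $b$ is degenerate, then the variables $a(X_j)$, $1\le j\le n$, and $b(X_j,X_m)$, $1\le j<m\le n$, have mean zero and are pairwise uncorrelated.*

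*Proof.* Each variable integrates to zero in any one of its arguments. Given two of them, some observation appears in only one. Integrate that observation first. □

Put $u_n(x)=\mathbb E[k_n(x,X_1)]$, $\mu_n=\mathbb E[U_n]$, and

$$l(x)=u_n(x)-\mu_n,\qquad w(x,y)=k_n(x,y)-u_n(x)-u_n(y)+\mu_n.$$

Then $l$ is centered and $w$ is degenerate. Averaging $k_n(x,y)=\mu_n+l(x)+l(y)+w(x,y)$ over pairs gives the decomposition of Hoeffding (1948):

$$U_n=\mu_n+2L_n+W_n,\qquad L_n=\frac1n\sum_jl(X_j),\qquad W_n=\frac1N\sum_{j<m}w(X_j,X_m).$$

By Lemma 1.1,

$$V_n:=\operatorname{Var}U_n=\frac4n\,\mathbb E[l(X_1)^2]+\frac1N\,\mathbb E[w(X_1,X_2)^2].\tag{1.1}$$

## 2 Asymptotic normality in the regular and non-regular regimes

### 2.1 Weak limits for general bandwidth sequences

We first record the limiting variances and three elementary bounds. Define

$$\sigma_L^2=\int f_0^3-\Big(\int f_0^2\Big)^2,\qquad\sigma_W^2=\int f_0^2\int K^2>0.$$

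**Lemma 2.1.** *We have $\mathbb E[l(X_1)^2]\to\sigma_L^2$ and $h\,\mathbb E[w(X_1,X_2)^2]\to\sigma_W^2$.*

*Proof.* This is the usual mollification argument. For $G\in L^1$, let $G_h=h^{-1}G(\cdot/h)$. Minkowski's inequality, continuity of translation in $L^2$ and dominated convergence give

$$\Big\|G_h*f_0-f_0\int G\Big\|_2\le\int|G(u)|\,\|f_0(\cdot-hu)-f_0\|_2\,du\to0.$$

Since $f_0$ is bounded, $(G_h*f_0)(X_1)\to f_0(X_1)\int G$ in mean square.

The choice $G=K$ gives $\mu_n\to\theta_0$ and $\mathbb E[l(X_1)^2]\to\operatorname{Var}f_0(X_1)=\sigma_L^2$. The choice $G=K^2$ gives $h\,\mathbb E[k_n(X_1,X_2)^2]=\mathbb E[(G_h*f_0)(X_1)]\to\sigma_W^2$. By Lemma 1.1, the second moments of $k_n$ and $w$ differ by $\mu_n^2+2\mathbb E[l(X_1)^2]=O(1)$. □

**Lemma 2.2.** *With $M=\|K\|_1\|f_0\|_\infty$, we have for all $x,y$*

$$|l(x)|\le2M,\qquad|w(x,y)|\le\|K\|_\infty/h+3M,\qquad\mathbb E|w(x,X_1)|\le4M.$$

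*Proof.* We have $\mathbb E|k_n(x,X_1)|\le M$. Hence $|u_n|$ and $|\mu_n|$ are at most $M$, and the triangle inequality applies. □

The next lemma contains the main argument. It holds for i.i.d. observations in any measurable space.

**Lemma 2.3.** *For each $n$, let $a=a_n$ be centered and $b=b_n$ be degenerate. Put $A=\sum_ja(X_j)$ and $B=\sum_{j<m}b(X_j,X_m)$. Suppose that $\operatorname{Var}(A+B)\to\sigma^2\in[0,\infty)$ and that*

$$\alpha_n:=\sup|a|+\sup|b|\to0,\qquad\beta_n:=n\sup_x\mathbb E|b(x,X_1)|\to0.$$

*Then $A+B\rightsquigarrow\mathcal N(0,\sigma^2)$.*

*Proof.* Multiplying $a$ and $b$ by a constant $\lambda$ preserves the hypotheses, with $\lambda^2\sigma^2$ in place of $\sigma^2$. By Lévy's continuity theorem, it therefore suffices to show that $\mathbb E[e^{i(A+B)}]\to e^{-\sigma^2/2}$.

Write $b_{jm}=b(X_j,X_m)$, $v_A=n\mathbb E[a(X_1)^2]$ and $v_B=N\mathbb E[b_{12}^2]$. By Lemma 1.1, $v_A+v_B\to\sigma^2$, so both are bounded. Let

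$$\varphi(t)=\mathbb E[e^{i(A+tB)}],\qquad0\le t\le1.$$

All estimates below are uniform in $t$.

*Step 1: delete two observations.* Write $A+tB=R+\Delta$, where $\Delta$ collects the summands that involve $X_1$ or $X_2$:

$$\Delta=D_1+D_2+tb_{12},\qquad D_j=a(X_j)+t\sum_{m\ge3}b_{jm}.$$

Thus $D_1$ does not involve $X_2$, $D_2$ does not involve $X_1$, and $R$ involves neither. By Lemma 1.1,

$$\mathbb E[D_1^2]=\mathbb E[D_2^2]\le\mathbb E[\Delta^2]\le\frac{2v_A}n+\frac{(2n-3)v_B}N=O(1/n).\tag{2.1}$$

*Step 2: expand to first order.* By symmetry, $\varphi'(t)=iN\,\mathbb E[b_{12}e^{iR}e^{i\Delta}]$. We replace $e^{i\Delta}$ by $1+i\Delta$, with an error of modulus at most $\Delta^2/2$.

Integrating over $X_2$ shows that $b_{12}e^{iR}$ and $b_{12}D_1e^{iR}$ have mean zero. Integrating over $X_1$ shows the same for $b_{12}D_2e^{iR}$. Only the term $tb_{12}$ of $\Delta$ remains, and it is independent of $R$. Hence

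$$iN\,\mathbb E[b_{12}e^{iR}(1+i\Delta)]=-tv_B\,\mathbb E[e^{iR}].\tag{2.2}$$

For the error, the same two integrations give $\mathbb E[|b_{12}|D_j^2]\le(\beta_n/n)\mathbb E[D_j^2]$ for $j=1,2$. Since $\Delta^2\le3(D_1^2+D_2^2+b_{12}^2)$, it follows from (2.1) that

$$N\,\mathbb E[|b_{12}|\Delta^2]\le6N\frac{\beta_n}n\,\mathbb E[D_1^2]+3\alpha_nv_B=O(\alpha_n+\beta_n).\tag{2.3}$$

Also $|\mathbb E[e^{iR}]-\varphi(t)|\le\mathbb E|\Delta|=O(n^{-1/2})$. Together these give

$$\varphi'(t)=-tv_B\,\varphi(t)+o(1).$$

*Step 3: integrate.* The derivative of $e^{t^2v_B/2}\varphi(t)$ tends to zero uniformly on $[0,1]$, so $\varphi(1)=e^{-v_B/2}\varphi(0)+o(1)$. Since $\mathbb E|a(X_1)|^3\le\alpha_nv_A/n$, Taylor's formula gives

$$\varphi(0)=\big(\mathbb E[e^{ia(X_1)}]\big)^n=\Big(1-\frac{v_A}{2n}+O\Big(\frac{\alpha_n}n\Big)\Big)^n=e^{-v_A/2}+o(1).$$

Therefore $\varphi(1)\to e^{-\sigma^2/2}$. □

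The main theorem now follows by substitution.

**Proposition 2.1.** *Suppose that K(1) and K(2) hold, $f_0$ is bounded, $h_n\to0$ and $n^2h_n\to\infty$. Then*

$$\begin{pmatrix}\sqrt n\,L_n\\ \sqrt{Nh_n}\,W_n\end{pmatrix}\rightsquigarrow\mathcal N\left[\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}\sigma_L^2&0\\0&\sigma_W^2\end{pmatrix}\right].$$

*Proof.* Fix $c_1,c_2\in\mathbb R$ and take $a=c_1l/\sqrt n$ and $b=c_2\sqrt{h/N}\,w$. Then $A+B=c_1\sqrt nL_n+c_2\sqrt{Nh}\,W_n$. Its variance tends to $c_1^2\sigma_L^2+c_2^2\sigma_W^2$ by Lemmas 1.1 and 2.1. By Lemma 2.2,

$$\alpha_n=O\big(n^{-1/2}+(n^2h)^{-1/2}\big),\qquad\beta_n=O(\sqrt h).$$

Lemma 2.3 and the Cramér–Wold device complete the proof. □

**Corollary 2.2.** *Under the hypotheses of Proposition 2.1, $V_n^{-1/2}(U_n-\mathbb E[U_n])\rightsquigarrow\mathcal N(0,1)$.*

*Proof.* By (1.1) and Lemma 2.1,

$$V_n^{-1}=O(n^2h).\tag{2.4}$$

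Apply Lemma 2.3 with $a=2l/(n\sqrt{V_n})$ and $b=w/(N\sqrt{V_n})$. The variance is one, $\alpha_n=O(\sqrt h+(n^2h)^{-1/2})$ and $\beta_n=O(\sqrt h)$. □

This proof does not distinguish between regimes of $nh_n$, and it allows $\sigma_L^2=0$, as for a uniform density.

To center at $\theta_0$, put

$$r=\min(s,1/2).$$

Under Assumptions K and D(s) the bias is $O(h^{2r})$, by Lemma B.1 of the Supplementary Material. The next corollary is proved in Section A.1.

**Corollary 2.3.** *Suppose that Assumptions K and D(s) hold.*

1. *If $nh_n\to\infty$ and $nh_n^{4r}\to0$, then $\sqrt n(U_n-\theta_0)\rightsquigarrow\mathcal N(0,4\sigma_L^2)$.*
2. *If $nh_n\to C\in(0,\infty)$ and $nh_n^{4s}\to0$, then $\sqrt n(U_n-\theta_0)\rightsquigarrow\mathcal N(0,4\sigma_L^2+2\sigma_W^2/C)$.*
3. *If $n^2h_n\to\infty$, $nh_n\to0$ and $nh_n^{2s+1/2}\to0$, then $\sqrt{Nh_n}(U_n-\theta_0)\rightsquigarrow\mathcal N(0,\sigma_W^2)$.*

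**Remark 2.1** (Where the work is saved). A martingale proof reveals one observation at a time. Its conditional variance is a new quadratic statistic, whose fluctuations involve the cycle $\mathbb E[b_{12}b_{23}b_{34}b_{41}]$ and cross terms between $a$ and $b$. In our proof, the corresponding quantity is

$$\mathbb E[b_{12}\Delta\mid X_3,\dots,X_n]=t\,\mathbb E[b_{12}^2],$$

which is not random. Displays (2.1)–(2.3) thus replace the mixed-moment bounds of Delatte (2025, Lemmas 2.3–2.5), the eight conditions checked there, and the limit theorems from which those conditions come.

**Remark 2.2** (On higher dimensions). The proofs above do not use the dimension. Proposition 2.1 and Corollary 2.2 hold on $\mathbb R^d$ for $k_n(x,y)=h^{-d}K((x-y)/h)$, with $h^d$ replacing $h$ in the normalization and in the condition $n^2h\to\infty$.

### 2.2 Weak limits for the optimal bandwidth sequence

We now specialize to the bandwidth that balances $h^{4s}$ against $(n^2h)^{-1}$. The proof is in Section A.1.

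**Assumption OB.** *$h_n=Cn^{-2/(4s+1)}$ for some $C>0$.*

**Corollary 2.4.** *Suppose that Assumptions K, D(s) and OB hold.*

1. *If $s>1/4$, then $\sqrt n(U_n-\mathbb E[U_n])\rightsquigarrow\mathcal N(0,4\sigma_L^2)$. If also $s\le1/2$, then $\mathbb E[U_n]$ may be replaced by $\theta_0$.*
2. *If $s=1/4$, then $\sqrt n(U_n-\mathbb E[U_n])\rightsquigarrow\mathcal N(0,4\sigma_L^2+2\sigma_W^2/C)$.*
3. *If $s<1/4$, then $\sqrt{Nh_n}(U_n-\mathbb E[U_n])\rightsquigarrow\mathcal N(0,\sigma_W^2)$.*

**Remark 2.3** (On large $s$). Delatte (2025) states Corollary 2.3(1) with $s$ in place of $r$, and centers Corollary 2.4(1) at $\theta_0$ for all $s>1/4$. The bias bound used there, his Lemma D.1, assumes $s\le1/2$, and in that range our statements contain his.

Some restriction is necessary. Let $K$ and $f_0$ both be the standard normal density, and take $s=2$ and $h=n^{-2/9}$. All the printed hypotheses hold. However, $\mu_n=(2\pi(2+h^2))^{-1/2}$, so $\sqrt n(\theta_0-\mu_n)$ has exact order $\sqrt n\,h^2=n^{1/18}$. Hence $\sqrt n(U_n-\theta_0)\to-\infty$ in probability. Proposition 2.1 and Corollary 2.2 are unaffected.

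## 3 Studentization in the non-regular regime

The same bounds on $k_n$ handle the leave-one-out variance estimator of Delatte (2025), which is

$$\widetilde V_n=\frac4n\,\widetilde\sigma_L^2+\frac1{Nh}\,\widetilde\sigma_W^2,$$

where

$$\widetilde\sigma_L^2=\frac{\sum_{j,m,p\text{ distinct}}k_n(X_j,X_m)k_n(X_j,X_p)}{n(n-1)(n-2)}-U_n^2,\qquad\widetilde\sigma_W^2=\frac hN\sum_{j<m}k_n(X_j,X_m)^2.$$

**Proposition 3.1.** *Under the hypotheses of Proposition 2.1, $\widetilde V_n/V_n\to1$ in probability. If, in addition, Assumptions K and D(s) hold and $nh_n^{2r+1/2}\to0$, then*

$$\widetilde V_n^{-1/2}(U_n-\theta_0)\rightsquigarrow\mathcal N(0,1).$$

The statistic may be defined arbitrarily when $\widetilde V_n\le0$. The last bandwidth condition covers both non-regular cases of Delatte (2025), namely $s>1/4$ with $nh_n\to0$, and $s\le1/4$ with $nh_n^{2s+1/2}\to0$. The proof is in Section A.2.

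# Supplementary Material

Section A proves the remaining consequences of the main theorem. Section B proves the bias bound.

## A Proofs

### A.1 Proofs of the weak limits

*Proof of Corollary 2.3.* In all three cases $n^2h\to\infty$. With $Y_n=\sqrt nL_n$ and $Z_n=\sqrt{Nh}\,W_n$,

$$\sqrt n(U_n-\mu_n)=2Y_n+\sqrt{\frac2{(n-1)h}}\,Z_n,\qquad\sqrt{Nh}(U_n-\mu_n)=\sqrt{2(n-1)h}\,Y_n+Z_n.\tag{A.1}$$

Proposition 2.1 and Slutsky's theorem give the three limits with $\mu_n$ in place of $\theta_0$.

By Lemma B.1, the scaled bias is $O(\sqrt n\,h^{2r})$ in parts 1 and 2, and $O(nh^{2r+1/2})$ in part 3. It tends to zero by hypothesis in part 1, and also in parts 2 and 3 when $s\le1/2$. When $s>1/2$, the bounds in parts 2 and 3 are $O(\sqrt n\,h)$ and $O(nh^{3/2})$. These tend to zero because $nh$ is bounded. □

*Proof of Corollary 2.4.* Here $n^2h\to\infty$, and $nh=Cn^{(4s-1)/(4s+1)}$ tends to $\infty$, $C$ and $0$ in the three cases. Apply Proposition 2.1 to (A.1). If $1/4<s\le1/2$, then $nh^{4r}=C^{4s}n^{(1-4s)/(4s+1)}\to0$, so Corollary 2.3(1) applies. □

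### A.2 Proof of the studentized limit

*Proof of Proposition 3.1.* Let $H$ be a bounded function of $X_1,\dots,X_q$, with $q\le3$. Let $\bar H$ be its average over all ordered $q$-tuples of distinct indices, and put $H_J=\mathbb E[H\mid X_j,\ j\in J]$. Then, with an absolute constant $c$,

$$\operatorname{Var}\bar H\le c\sum_{\emptyset\ne J\subset\{1,\dots,q\}}n^{-|J|}\,\mathbb E[H_J^2].\tag{A.2}$$

Indeed, disjoint tuples contribute nothing. A fraction $O(n^{-p})$ of the pairs of tuples share exactly $p\ge1$ indices. Conditioning on the shared observations bounds the covariance of such a pair by $\max_{|J|=p}\mathbb E[H_J^2]$.

First take $H=hk_n(X_1,X_2)^2$, so that $\bar H=\widetilde\sigma_W^2$. The bounds $|k_n|=O(1/h)$ and $\mathbb E|k_n(x,X_1)|\le M$ give $H_J=O(1)$ for $|J|=1$, and $\mathbb E[H^2]=O(1/h)$. Hence $\operatorname{Var}\widetilde\sigma_W^2=O(n^{-1}+n^{-2}h^{-1})\to0$. The proof of Lemma 2.1 and (2.4) now give

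$$\frac{\widetilde\sigma_W^2}{Nh}=\frac1N\,\mathbb E[w(X_1,X_2)^2]+o_P(V_n).$$

Next put $g=k_n-\mu_n$ and $\tau=\mathbb E[l(X_1)^2]$, and take $H=g(X_1,X_2)g(X_1,X_3)$. Expanding $k_n=g+\mu_n$ shows that

$$\widetilde\sigma_L^2=\bar H-(U_n-\mu_n)^2,\qquad\mathbb E[\bar H]=\tau.$$

We have $|g|=O(1/h)$ and $\mathbb E|g(x,X_1)|\le2M$. The projections on one variable are $H_{\{1\}}=l(X_1)^2$ and $H_{\{j\}}=\mathbb E[g(X_1,X_j)l(X_1)\mid X_j]$ for $j=2,3$. Each has second moment at most $4M^2\tau$. For the first this follows from $|l|\le2M$, and for the others from the Cauchy–Schwarz inequality with weight $|g|$.

For $|J|\ge2$, we have $|H_J|=O(h^{1-|J|})$ and $\mathbb E|H_J|\le\mathbb E|H|\le4M^2$, so $\mathbb E[H_J^2]=O(h^{1-|J|})$. By (1.1) and (2.4), both $\tau$ and $(nh)^{-1}$ are $O(nV_n)$. Thus (A.2) yields

$$\operatorname{Var}\bar H=O\Big(\frac\tau n+\frac1{n^2h}+\frac1{n^3h^2}\Big)=O\big((h+n^{-1})(nV_n)^2\big).$$

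Since $(U_n-\mu_n)^2=O_P(V_n)$, we obtain $4\widetilde\sigma_L^2/n=4\tau/n+o_P(V_n)$. Comparison with (1.1) proves that $\widetilde V_n/V_n\to1$ in probability.

Finally, (2.4) and Lemma B.1 give $V_n^{-1/2}(\mu_n-\theta_0)=O(nh^{2r+1/2})$. Corollary 2.2 and Slutsky's theorem give the second assertion. □

## B The bias bound

The following bound is due to Giné and Nickl (2008, Theorem 1).

**Lemma B.1.** *Under Assumptions K and D(s), $\mu_n-\theta_0=O(h^{2r})$ with $r=\min(s,1/2)$.*

*Proof.* Since $\int K=1$ and translation preserves the $L^2$ norm,

$$\mu_n-\theta_0=\int K(u)\int f_0(x)\big(f_0(x-hu)-f_0(x)\big)\,dx\,du=-\frac12\int K(u)\,\|f_0(\cdot-hu)-f_0\|_2^2\,du.$$

Plancherel's theorem and the inequality $|e^{iy}-1|\le2|y|^r$ give

$$\|f_0(\cdot-z)-f_0\|_2^2\le\frac2\pi\,|z|^{2r}\int|\xi|^{2r}|Ff_0(\xi)|^2\,d\xi.$$

The last integral is finite because $r\le s$, and $\int|K(u)||u|^{2r}\,du$ is finite because $2r\le1$. □
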